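\documentclass[final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\asto}{\overset{\rm a.s.}{\longrightarrow}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\Id}{{\rm Id}}
\newcommand{\SN}{\boldsymbol{\Sigma}_N}
\newcommand{\So}{\boldsymbol{\Sigma}_0}
\newcommand{\St}{\tilde{\boldsymbol{\Sigma}}}
\newcommand{\Ch}{\hat{\bf C}_N}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\I}{{\bf I}_N}
\newcommand{\bA}{{\bf A}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bU}{{\bf U}}
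\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}

\title{A Short Proof of the Convergence and Fluctuations
of Regularized Tyler Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kammoun, Couillet, Pascal and Alouini described the regularized Tyler
estimator (RTE) when the number of observations $n$ grows and their
size $N$ is fixed: it converges almost surely to a deterministic
matrix, uniformly in the regularization parameter away from zero, and
its fluctuations are Gaussian. This article obtains both results from
one elementary comparison lemma. Since Tyler's map is monotone and
homogeneous, any matrix that nearly solves the equation of the RTE is
close to the RTE. Applied to the limiting matrix, the lemma gives the
convergence. Applied to the same matrix after one Newton step, it
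gives the central limit theorem, with its covariance and
pseudo-covariance. The proof requires no control of the individual
weights, no a priori bound on the estimator, no cost function and no
empirical process theory. It also corrects the rate $\Op(1/n)$ of the
original statement: the exact order of the error is $1/\sqrt n$, and
$\Op(1/n)$ holds for the remainder after linearization.
\end{abstract}

\section{Introduction}
Adaptive detectors and filters need an estimate of the noise
covariance, and the sample covariance matrix is a poor one when the
noise is impulsive. The M-estimators of Maronna \cite{maronna} and
Tyler \cite{tyler} address this by weighting each observation
according to its Mahalanobis length. Adding a multiple $\rho$ of the
identity to Tyler's equation further keeps the estimate well
conditioned. This leads to the regularized Tyler estimator (RTE)
\cite{abramovich,chen}, whose existence and uniqueness were settled in
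\cite{pascal14,ollila,sun}.

To choose $\rho$, one has to know the bias and the variance that it
induces. The case where the number of observations $n$ and their size
$N$ are both large was treated in \cite{mckay}. The case where $N$ is
fixed and $n\to\infty$, called the large-$n$ regime, was treated by
Kammoun, Couillet, Pascal and Alouini \cite{kcpa}. Their main result
has two parts: almost sure convergence, uniformly in $\rho$, to a
matrix $\So(\rho)$ \cite[Theorem~3]{kcpa}, and a central limit theorem
(CLT) around that matrix \cite[Theorem~8]{kcpa}. The difficulty is
that the RTE is defined implicitly, so that every weight depends on
the whole sample.

We show here that this difficulty can be avoided altogether. A
deterministic lemma, proved in a few lines, bounds the distance from a
test matrix to the RTE by the residual that the test matrix leaves in
the defining equation. All remaining computations then concern
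explicit test matrices. Section~\ref{sec:first} uses $\So(\rho)$ and
obtains the convergence. Section~\ref{sec:second} adds a linear
correction and obtains the CLT, together with an expansion that is
uniform in $\rho$. Section~\ref{sec:example} evaluates the result for
white noise. Beyond calculus and linear algebra, the only theorems
invoked are the finite-dimensional implicit function theorem and the
CLT for bounded independent and identically distributed (i.i.d.)
vectors.

One assertion of \cite{kcpa} has to be changed. Its Theorem~3 states
that the error is $\Op(1/n)$, which is incompatible with its
Theorem~8. We prove the uniform rate $\Op(1/\sqrt n)$ and check that
it cannot be improved. Everything else in the two theorems is proved
as stated.

{\bf Notation}. We write $(.)^{\rm T}$, $(.)^*$ and $\overline{(.)}$
for the transpose, the conjugate transpose and the conjugate,
$\otimes$ for the Kronecker product and $\vect$ for column stacking.
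The real vector space $\mathcal H$ of $N\times N$ Hermitian matrices
carries the spectral norm $\|.\|$ and the Loewner order $\preceq$, and
$\mathcal P$ is its cone of positive definite matrices. Linear maps on
$\mathcal H$ carry the induced norm, and $\Id$ is the identity map.
The relation $X_n=\Op(a_n)$ means that $X_n/a_n$ is bounded in
probability. A number $\kappa\in(0,1)$ is fixed throughout, and $K$
stands for constants that depend only on $\kappa$, $N$ and the
population covariance.

\section{Convergence of the regularized Tyler estimator}
\label{sec:first}
We work with the model of \cite{kcpa}, whose normalization of the
trace will not be needed.
\begin{assumption}
\label{ass:model}
The observations are $\bx_i=\SN^{1/2}\bw_i$, where the $\bw_i$ are
i.i.d.\ $\mathcal{CN}({\bf 0},\I)$. Moreover $\SN=\bU\Lam\bU^*$ with
$\bU$ unitary, $\Lam=\diag(\lambda_1,\dots,\lambda_N)$ and
$\lambda_1\geq\dots\geq\lambda_N>0$.
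\end{assumption}
This assumption is in force from now on. We denote by $\bx$ and $\bw$
generic copies of $\bx_i$ and $\bw_i$, and put
$\chi=\lambda_1/\lambda_N$. For $\bA\in\mathcal P$ and $\rho\in(0,1]$,
let
\begin{gather*}
g(\bA,\bx)=\frac{N\,\bx\bx^*}{\bx^*\bA^{-1}\bx},\qquad
\Phi(\bA)=(1-\rho)\,\EE\,g(\bA,\bx),\\
\Phi_n(\bA)=\frac{1-\rho}{n}\sum_{i=1}^n g(\bA,\bx_i).
\end{gather*}
The RTE $\Ch(\rho)$ and its expected limit $\So(\rho)$ are the
solutions in $\mathcal P$ of
\begin{align}
\Ch&=\Phi_n(\Ch)+\rho\I,\label{eq:rte}\\
\So&=\Phi(\So)+\rho\I.\label{eq:limit}
\end{align}
Here and below the argument $\rho$ is often dropped.

\subsection{Review of the existing approaches}
The proof in \cite{kcpa} compares the $n$ quadratic forms
$\bx_i^*\Ch^{-1}\bx_i$ with $\bx_i^*\So^{-1}\bx_i$. A resolvent
identity and the Cauchy--Schwarz inequality produce a self-bounding
inequality for their largest normalized difference. A second
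Cauchy--Schwarz step, with separate bounds on $\|\So\|$ and $\|\Ch\|$,
leads back to the matrices. The CLT comes afterwards, from an
expansion of \eqref{eq:rte} in the unknown error. Louart and Couillet
\cite{louart} later built a contraction theory on the same normalized
difference, for bounded weight functions. The high-dimensional
analyses \cite{mckay,cps,romanov} also go through the $n$ weights, and
in \cite{mckay,cps} they are controlled by applying monotonicity to
the extreme ones.

We know of no other written proof of the two theorems of \cite{kcpa}.
One could be assembled from the general theory of M-estimators
\cite[Ch.~5]{vaart}, as is done for unregularized scatter functionals
in \cite{dps}. That route needs a global argument to locate the
solution, such as the geodesic convexity and coercivity of a penalized
cost \cite{ollila,dt,yi} or the mountain-pass uniqueness proof of
\cite{pascal14}. It then needs a theorem on asymptotic normality and,
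for the uniform rate, a maximal inequality.

Lemma~\ref{lem:comp} below takes the place of the analysis of the
weights in the first approach, and of the global and asymptotic
theorems in the second. Its ingredients are classical. Iteration
between a sub- and a supersolution, and uniqueness by extremal
scaling, are found in Krasnosel'skii \cite{kras} and in Yates
\cite{yates}, whose framework is used in \cite{kcpa} to construct the
eigenvalues of $\So$. Order arguments have also served to prove
existence or uniqueness of scatter estimators
\cite{maronna,pascal08,chen}. Our observation is that, applied to the
matrices themselves, they give an error bound precise enough for both
limit theorems. It is a matrix version of the bracketing of the root
of a monotone scalar estimating equation \cite[Lemma~5.10]{vaart}.

\subsection{Convergence by comparison in the large-$n$ regime}
Two features of $g$ will be used. First, inversion reverses the
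Loewner order, so $g(.,\bx)$ is \emph{monotone}:
$\bA\preceq\bA'$ implies $g(\bA,\bx)\preceq g(\bA',\bx)$. It is also
\emph{homogeneous}: $g(t\bA,\bx)=t\,g(\bA,\bx)$ for $t>0$. Both
properties pass to $\Phi_n$ and $\Phi$.

Second, $g$ depends on $\bx$ only through the unit vector
$\bu=\bx/\|\bx\|$, and it is smooth in $(\bA,\bu)$. On a compact
subset of $\mathcal P$, each derivative of $g$ in $\bA$ is therefore
bounded uniformly in $\bx$. In particular $\Phi$ is smooth and may be
differentiated under the expectation.

\begin{lemma}
\label{lem:comp}
Let $\rho>0$ and let $\Psi:\mathcal P\to\mathcal H$ be continuous,
monotone and homogeneous. Suppose that $\bA\in\mathcal P$ and
$0<a\leq b$ satisfy
\begin{equation}
a\rho\I\preceq\bA-\Psi(\bA)\preceq b\rho\I.\label{eq:hyp}
\end{equation}
Then $\bC=\Psi(\bC)+\rho\I$ has exactly one solution in $\mathcal P$,
and
$$
\bA/b\preceq\bC\preceq\bA/a.
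$$
In particular, if $\bA\in\mathcal P$ has residual
$r=\|\bA-\Psi(\bA)-\rho\I\|\leq\rho/2$, then the solution exists, is
unique, and
\begin{equation}
\|\bC-\bA\|\leq\frac{2\|\bA\|}{\rho}\,r.\label{eq:res}
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:comp}.
\end{proof}

The first test matrix is $\SN$ itself. It yields the existence and
uniqueness of $\So$, which we therefore do not have to assume.

\begin{lemma}
\label{lem:limit}
For each $\rho\in(0,1]$, equation \eqref{eq:limit} has exactly one
solution in $\mathcal P$, and
$\chi^{-1}\I\preceq\So\preceq\chi\I$. Let
\begin{equation}
L(\bH)=N(1-\rho)\,\EE\left[
\frac{\bx^*\So^{-1}\bH\So^{-1}\bx}{(\bx^*\So^{-1}\bx)^2}\,\bx\bx^*
\right]
\label{eq:L}
\end{equation}
be the derivative of $\Phi$ at $\So$. Then $\Id-L$ is invertible on
$\mathcal H$, and $\rho\mapsto\So(\rho)$ is smooth on $(0,1]$.
\end{lemma}
\begin{proof}
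Given in Appendix~\ref{app:limit}.
\end{proof}

The sample will enter only through two averages of i.i.d.\ terms. One
is the random equivalent $\St=\Phi_n(\So)+\rho\I$ introduced in
\cite{kcpa}. The other is the derivative $L_n$ of $\Phi_n$ at $\So$,
that is, \eqref{eq:L} with the sample mean in place of the
expectation. Their means are $\So$ and $L$. Put
$$
\bE_n=\St-\So,\qquad
\eta_n=\sup_{\rho\in[\kappa,1]}\max\{\|\bE_n\|,\|L_n-L\|\}.
$$
\begin{lemma}
\label{lem:unif}
We have $\EE\,\eta_n^4\leq K/n^2$. Consequently $\eta_n\asto0$ and
$\eta_n=\Op(1/\sqrt n)$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:unif}.
\end{proof}

Since the residual of $\So$ in \eqref{eq:rte} is exactly $\|\bE_n\|$,
the first part of the main result is now immediate.

\begin{theorem}
\label{th:first}
Under Assumption~\ref{ass:model}, as $n\to\infty$,
$$
\sup_{\rho\in[\kappa,1]}\|\Ch(\rho)-\So(\rho)\|\asto0,
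$$
and this supremum is $\Op(1/\sqrt n)$.
\end{theorem}
\begin{proof}
On the event $\{\eta_n\leq\kappa/2\}$, apply \eqref{eq:res} with
$\Psi=\Phi_n$ and $\bA=\So$. The supremum is at most
$2\chi\eta_n/\kappa$, and Lemma~\ref{lem:unif} concludes.
\end{proof}

The same step shows that \eqref{eq:rte} has exactly one solution for
every $\rho\in[\kappa,1]$ on that event, which almost surely occurs
for all large $n$. We thus do not rely on the existence theorems of
\cite{pascal14,ollila,sun}, and the value of $\Ch$ off the event has
no effect on the limit statements.

In order to state the CLT in the form given in \cite{kcpa}, we also
recover their description of $\So$. For
$\bD=\diag(d_1,\dots,d_N)\in\mathcal P$, let
$$
\alpha_i(\bD)=\EE\left[\frac{|w_i|^2}{\bw^*\bD\bw}\right],\qquad
\boldsymbol{\Xi}(\bD)=\diag\big(\alpha_i(\bD)\big)_{i=1}^N.
$$
\begin{lemma}
\label{lem:diag}
We have $\So=\bU\Lam\bD^{-1}\bU^*$, where $\bD$ is the only positive
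diagonal solution of
\begin{equation}
N(1-\rho)\alpha_i(\bD)+\frac{\rho}{\lambda_i}=\frac1{d_i},
\qquad i=1,\dots,N.
\label{eq:system}
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:diag}.
\end{proof}

\section{Second order statistics by the same comparison}
\label{sec:second}
A test matrix with a smaller residual gives a finer description of the
RTE. For small $\bH$, the matrix $\So+\bH$ misses \eqref{eq:rte} by
about $\bH-L(\bH)-\bE_n$. This suggests the Newton correction
\begin{equation}
\bH_n=(\Id-L)^{-1}(\bE_n),\label{eq:H}
\end{equation}
familiar from one-step estimation \cite[Sec.~5.7]{vaart}. Like
$\bE_n$, it is an average of bounded, centered, i.i.d.\ matrices.

Its second moments are expressed through the following quantities.
With $\bD$ as in Lemma~\ref{lem:diag}, let
$\bz=\vect(\bw\bw^*)/(\bw^*\bD\bw)$ and
$\boldsymbol{\xi}=\vect\boldsymbol{\Xi}(\bD)$, and set
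$$
\tilde{\bf B}=\EE[\bz\bz^*],\quad
{\bf B}=\tilde{\bf B}-\boldsymbol{\xi}\boldsymbol{\xi}^{\rm T},\quad
{\bf G}=\EE[\bz\bz^{\rm T}]-\boldsymbol{\xi}\boldsymbol{\xi}^{\rm T}.
$$
Using the abbreviations
\begin{gather*}
{\bf W}=\overline{\bU}\Lam^{1/2}\otimes\bU\Lam^{1/2},\qquad
{\bf V}=\overline{\bU}\bD^{1/2}\otimes\bU\bD^{1/2},\\
\bP=(\So^{1/2})^{\rm T}\otimes\So^{1/2},
\end{gather*}
define
\begin{align*}
\tilde{\bf M}_1&=N^2(1-\rho)^2\,{\bf W}{\bf B}{\bf W}^*,\\
\tilde{\bf M}_2&=N^2(1-\rho)^2\,{\bf W}{\bf G}{\bf W}^{\rm T},\\
\tilde{\bf F}&=N(1-\rho)\,{\bf V}\tilde{\bf B}{\bf V}^*.
\end{align*}

\begin{theorem}
\label{th:clt}
Under Assumption~\ref{ass:model},
\begin{equation}
\sup_{\rho\in[\kappa,1]}\|\Ch-\So-\bH_n\|=\Op(1/n).
\label{eq:expansion}
\end{equation}
For each $\rho\in(0,1]$, the matrix ${\bf I}_{N^2}-\tilde{\bf F}$ is
invertible, and $\sqrt n\,\vect(\Ch-\So)$ converges in distribution to
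a centered Gaussian vector with covariance and pseudo-covariance
$$
{\bf M}_1={\bf J}\tilde{\bf M}_1{\bf J}^*,\qquad
{\bf M}_2={\bf J}\tilde{\bf M}_2{\bf J}^{\rm T},
$$
where ${\bf J}=\bP({\bf I}_{N^2}-\tilde{\bf F})^{-1}\bP^{-1}$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:clt}.
\end{proof}

As $\bP$ and $\tilde{\bf F}$ are Hermitian, writing out ${\bf J}^*$
and ${\bf J}^{\rm T}$ gives exactly the matrices of
\cite[Theorem~8]{kcpa}. The uniform expansion \eqref{eq:expansion}
does not appear there. Since $g$ ignores the length of $\bx$,
Theorems~\ref{th:first} and~\ref{th:clt} remain true when each $\bx_i$
is multiplied by an arbitrary nonzero random scalar. They therefore
cover centered complex elliptical observations with no atom at zero.

\begin{remark*}
The rate in Theorem~\ref{th:first} is optimal. Let $N\geq2$ and
$\rho\in[\kappa,1)$. The range of $g(\So,\bx)$ is the line spanned by
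$\bx$, so this matrix is not almost surely constant. The covariance of
$(1-\rho)\vect g(\So,\bx)$ is $\tilde{\bf M}_1$
(Appendix~\ref{app:clt}), hence $\tilde{\bf M}_1\neq{\bf 0}$ and
${\bf M}_1\neq{\bf 0}$. Thus $\sqrt n\,\|\Ch-\So\|$ does not tend to
zero in probability, and the bound $\Op(1/n)$ of
\cite[Theorem~3]{kcpa} fails for the error. It holds for the squared
error and for the remainder \eqref{eq:expansion}.
\end{remark*}

\section{Numerical illustration}
\label{sec:example}
For general $\SN$, the expectations defining ${\bf M}_1$ and
${\bf M}_2$ can be evaluated through the one-dimensional integrals
given in \cite{kcpa}, where simulations are also reported. For white
noise, \eqref{eq:H} can be solved by hand. If $\SN=\I$, then
$\So=\I$ by Lemma~\ref{lem:limit}, and the fourth moments of the
uniform law on the complex sphere give
$$
L(\bH)=\frac{1-\rho}{N+1}\big(\bH+(\tr\bH)\I\big).
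$$
The matrix $\bE_n$ has zero trace, so that, with
$\bu_i=\bx_i/\|\bx_i\|$,
$$
\bH_n=\frac{(1-\rho)(N+1)}{N+\rho}
\Big(\frac Nn\sum_{i=1}^n\bu_i\bu_i^*-\I\Big).
$$
Since $\tr[(N\bu_i\bu_i^*-\I)^2]=N(N-1)$, we obtain
$$
\tr{\bf M}_1=\Big(\frac{N+1}{N+\rho}\Big)^2(1-\rho)^2N(N-1),
$$
while $\tr\tilde{\bf M}_1=(1-\rho)^2N(N-1)$. For $N=4$ and $\rho=0.5$,
the total asymptotic variance is $100/27\approx3.70$ for the RTE and
$3$ for its random equivalent $\St$.

\section{Conclusions}
We derived the large-$n$ behavior of the RTE from a single comparison
lemma, used with three test matrices. The population covariance gives
the existence, uniqueness and boundedness of the limit. The limit
gives uniform almost sure convergence at the optimal rate $1/\sqrt n$.
Its Newton correction gives a uniform expansion with remainder
$\Op(1/n)$, and hence the CLT of \cite{kcpa}. The implicit definition
of the estimator is handled once, in the lemma, where only
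monotonicity, homogeneity and continuity matter.

\appendices

\section{Proof of Lemma \ref{lem:comp}}
\label{app:comp}
Let $T(\bC)=\Psi(\bC)+\rho\I$. By homogeneity, \eqref{eq:hyp} reads
$$
\bA/b\preceq T(\bA/b),\qquad T(\bA/a)\preceq\bA/a.
$$
As $T$ is monotone, the iterates $T^k(\bA/b)$ increase and stay below
$\bA/a$. They converge to a matrix $\bC$ between $\bA/b$ and $\bA/a$,
and $T(\bC)=\bC$ by continuity.

If $\bC$ and $\bC'$ are two solutions in $\mathcal P$, let $t>0$ be
the least number with $\bC\preceq t\bC'$. Then $t\bC'-\bC$ is
singular, while
$$
t\bC'-\bC=\Psi(t\bC')-\Psi(\bC)+(t-1)\rho\I\succeq(t-1)\rho\I.
$$
Hence $t\leq1$ and $\bC\preceq\bC'$. By symmetry, $\bC=\bC'$.

For \eqref{eq:res}, take $a=1-\epsilon$ and $b=1+\epsilon$ with
$\epsilon=r/\rho\leq1/2$. This gives
$-\epsilon\bA\preceq\bC-\bA\preceq2\epsilon\bA$.

\section{Proof of Lemma \ref{lem:limit}}
\label{app:limit}
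Unitary invariance gives $\EE[\bw\bw^*/\bw^*\bw]=\I/N$, so
$\SN-\Phi(\SN)=\rho\SN$. Lemma~\ref{lem:comp} with $\bA=\SN$,
$a=\lambda_N$ and $b=\lambda_1$ gives existence, uniqueness and
$\SN/\lambda_1\preceq\So\preceq\SN/\lambda_N$, which implies the
stated bounds.

By \eqref{eq:L}, the linear map $L$ is monotone and
$$
L(\So)=\Phi(\So)=\So-\rho\I\preceq q\So,
$$
where $q=1-\rho/\chi\in[0,1)$. Suppose that $\bH=L(\bH)$, and choose
$c>0$ with $\pm\bH\preceq c\So$. Applying $L$ repeatedly gives
$\pm\bH\preceq cq^k\So$ for all $k$, so $\bH={\bf 0}$. Thus $\Id-L$ is
invertible.

The map $(\rho,\bA)\mapsto\bA-(1-\rho)\EE g(\bA,\bx)-\rho\I$ is smooth
on $\mathbb R\times\mathcal P$, and its derivative in $\bA$ at
$(\rho,\So(\rho))$ is $\Id-L$. The implicit function theorem provides
a smooth branch of zeros near each $\rho\in(0,1]$. By uniqueness, this
branch agrees with $\So$ on $(0,1]$.

\section{Proof of Lemma \ref{lem:unif}}
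\label{app:unif}
In a fixed basis of $\mathcal H$, each of the finitely many real
coordinates of $\bE_n$ and of $L_n-L$ has the form
$$
Z_n(\rho)=\frac1n\sum_{i=1}^n
\big(f(\rho,\bu_i)-\EE f(\rho,\bu_i)\big),
$$
with $\bu_i=\bx_i/\|\bx_i\|$. By Lemma~\ref{lem:limit}, $f$ is smooth
on the product of $[\kappa,1]$ and the unit sphere. The derivative
$Z_n'(\rho)$ is therefore an average of $n$ centered i.i.d.\ variables
bounded by $m=2\max|\partial_\rho f|$. Expanding the fourth power,
$$
\EE\,Z_n'(\rho)^4\leq\frac{n+3n(n-1)}{n^4}\,m^4\leq\frac{3m^4}{n^2}.
$$
Because of the factor $1-\rho$, we have $Z_n(1)=0$, so
$\sup|Z_n|\leq\int_\kappa^1|Z_n'|$. By H\"older's inequality,
$$
\EE\sup_{\rho\in[\kappa,1]}Z_n(\rho)^4
\leq\int_\kappa^1\EE\,Z_n'(\rho)^4\,d\rho\leq\frac{3m^4}{n^2}.
$$
Summing over the coordinates gives $\EE\,\eta_n^4\leq K/n^2$. Then
$\sum_n\eta_n^4$ has finite mean, so $\eta_n\asto0$, and Markov's
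inequality gives $\eta_n=\Op(1/\sqrt n)$.

\section{Proof of Lemma \ref{lem:diag}}
\label{app:diag}
Let $\bD$ be any positive diagonal matrix. Changing the sign of one
coordinate of $\bw$ shows that the off-diagonal entries of
$\bw\bw^*/(\bw^*\bD\bw)$ have zero mean, so the mean of this matrix is
$\boldsymbol{\Xi}(\bD)$. As $\bx$ has the law of $\bU\Lam^{1/2}\bw$,
\begin{equation}
\Phi(\bU\Lam\bD^{-1}\bU^*)
=N(1-\rho)\,\bU\Lam\,\boldsymbol{\Xi}(\bD)\,\bU^*.
\label{eq:diag}
\end{equation}
By Appendices~\ref{app:comp} and~\ref{app:limit}, $\So$ is the limit
of the iterates of $\Phi+\rho\I$ started at $\SN/\lambda_1$. By
\eqref{eq:diag}, all of them are diagonal in the basis $\bU$, and so
is $\So$. For such matrices, \eqref{eq:diag} shows that
\eqref{eq:limit} is equivalent to \eqref{eq:system}.

\section{Proof of Theorem \ref{th:clt}}
\label{app:clt}
\emph{The expansion.} All bounds in this part are uniform in
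$\rho\in[\kappa,1]$. By Lemma~\ref{lem:limit}, $(\Id-L)^{-1}$ is
continuous in $\rho$, so $\|\bH_n\|\leq K\eta_n$. Put
$\bA_n=\So+\bH_n$. When $\eta_n$ is below a suitable constant, the
segment from $\So$ to $\bA_n$ lies in the compact set
$\{\bA:\I/(2\chi)\preceq\bA\preceq2\chi\I\}$. On this set the second
derivative of $\Phi_n$ is bounded independently of $n$ and of the
sample. Taylor's formula gives
$$
\Phi_n(\bA_n)+\rho\I=\So+\bE_n+L_n(\bH_n)+{\bf R}_n
$$
with $\|{\bf R}_n\|\leq K\eta_n^2$. Since $\bH_n-\bE_n=L(\bH_n)$,
$$
\bA_n-\Phi_n(\bA_n)-\rho\I=(L-L_n)(\bH_n)-{\bf R}_n.
$$
The residual of $\bA_n$ is thus at most $K\eta_n^2$. Once this is
below $\kappa/2$, \eqref{eq:res} gives $\|\Ch-\bA_n\|\leq K\eta_n^2$,
and \eqref{eq:expansion} follows from Lemma~\ref{lem:unif}.

\emph{The limit law.} Fix $\rho$ and choose $\kappa<\rho$. It remains
to write \eqref{eq:H} in vector form, using
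$\vect({\bf X}{\bf Y}{\bf X}^*)
=(\overline{\bf X}\otimes{\bf X})\vect{\bf Y}$. Represent $\bx$ as
$\bU\Lam^{1/2}\bw$. Lemma~\ref{lem:diag} gives
$\So^{-1/2}\bx=\bU\bD^{1/2}\bw$ and ${\bf W}=\bP{\bf V}$. Therefore
\begin{align}
\vect g(\So,\bx)&=N\,{\bf W}\bz,\label{eq:vecg}\\
\frac{\bx^*\So^{-1}\bH\So^{-1}\bx}{\bx^*\So^{-1}\bx}
&=\bz^*{\bf V}^*\bP^{-1}\vect\bH.\label{eq:vecq}
\end{align}
We have $\EE\bz=\boldsymbol{\xi}$ by Appendix~\ref{app:diag}. By
\eqref{eq:vecg}, $\vect\bE_n$ is then the average of $n$ independent
copies of the bounded centered vector
$N(1-\rho){\bf W}(\bz-\boldsymbol{\xi})$, whose covariance and
pseudo-covariance are $\tilde{\bf M}_1$ and $\tilde{\bf M}_2$.

Inserting \eqref{eq:vecg} and \eqref{eq:vecq} into \eqref{eq:L} gives
$$
\vect L(\bH)=\bP\tilde{\bf F}\bP^{-1}\vect\bH.
$$
The map $\Id-L$ is onto $\mathcal H$, and $\mathcal H$ spans
$\mathbb C^{N\times N}$ over $\mathbb C$. Hence
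${\bf I}_{N^2}-\tilde{\bf F}$ is invertible, and
$\vect\bH_n={\bf J}\vect\bE_n$. By \eqref{eq:expansion},
$$
\sqrt n\,\vect(\Ch-\So)={\bf J}\sqrt n\,\vect\bE_n+\Op(1/\sqrt n).
$$
The CLT for i.i.d.\ vectors, applied to the real and imaginary parts
of $\vect\bE_n$, gives the stated limit.

\end{document}
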